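\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Necessary and Sufficient Conditions for the Restricted Isometry of Structured Random Matrices in Corrupted Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse signal and a sparse corruption can be recovered uniformly from $y=Ax+Hz+w$ when $[A,H]$ has the restricted isometry property (RIP). We characterize this property, up to logarithmic factors, for two standard classes of structured matrices. For randomly modulated frames $A=UDB$, two second moments decide it. No incoherence is assumed, and the admissible supports may form arbitrary families. For randomly subsampled bounded orthonormal systems, we show that a previously stated guarantee is false, and we find the missing condition. Such a system has the RIP against a nearly linear number of corruptions in every bounded basis if and only if its sparse signals have vanishing energy in a low frequency band. We also determine the RIP constant, up to logarithms, in the two main applications. With $m$ samples, $s$ signal coefficients and $k$ interfering tones, Fourier sampling needs a guard band of about $\sqrt{m(s+k)}$ frequencies. Convolution with a flat sequence of length $n$ needs $sk\lesssim n$, however many of the outputs, up to half, are sampled. The upper bounds rest on a Khintchine inequality for rank-one martingales that holds simultaneously over arbitrary families of row and column sets.
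\end{abstract}

\section{Introduction}
In corrupted compressed sensing one observes
\begin{equation}\label{model}
y=Ax^\star+Hz^\star+w,\qquad \|w\|_2\le\varepsilon .
\end{equation}
Here $A$ has $m$ rows, $x^\star$ is $s$-sparse, $H$ is unitary, and $z^\star$ is $k$-sparse with entries of any size. Li \cite{li} showed that a joint RIP of $[A,H]$ lets one draw of $A$ recover all such pairs, and verified it for Gaussian matrices.

Zhang, Gan, Ling and Sun \cite{zgls} studied two structured classes: tight frames modulated by a random diagonal matrix, and randomly subsampled orthonormal systems. For both, they stated that bounded entries give the joint RIP whenever $s$ and $k$ are smaller than $m$ by logarithmic factors. Their experiments favored the first class, and they asked for a necessary and sufficient condition that would account for the difference.

We answer this question at the level of the RIP.
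\begin{itemize}
\item For modulated frames, coherence can be replaced by two explicit second moments. With Gaussian modulation, both must be small for even a single pair of supports to be well conditioned (Theorem~\ref{thm:mod}).
\item For subsampled systems, bounded entries do not suffice, and \cite[Theorem III.3]{zgls} is false. Subsampling keeps the samples in order, so a slowly varying signal stays slowly varying. For a nearly linear number of corruptions, this is the only obstruction (Theorem~\ref{thm:sub} and Corollary~\ref{cor:iff}).
\item For Fourier sampling and for convolution, we give upper and lower bounds that match up to logarithms at every corruption level (Theorem~\ref{thm:laws}).
\end{itemize}
The RIP is not necessary for recovery in general. For the second class, however, we also show that concentration at low frequencies rules out every stable decoder.

\subsection{Potential Applications}
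The first class contains random convolution, the random demodulator \cite{tropp}, and block-diagonal and sparse sensor arrays. Several of these violate the coherence assumptions of \cite{zgls}. General families of supports cover burst errors, and group or tree sparsity \cite{model}.

The second class describes a nonuniform sampler whose output stream suffers narrow-band interference. It was proposed in \cite{zgls} for OFDM channel estimation with Golay pilots \cite{lgl}. Our bounds say how many interfering tones such a receiver can tolerate.

\subsection{Notations and Organization of the Paper}
We write $\|\cdot\|$ for the operator norm and $\mu(E)$ for the largest modulus of an entry of $E$. The matrix $E_S$ keeps the columns in $S$, and $E_{K,S}$ also keeps only the rows in $K$. We put $\ee(y)=e^{2\pi\mathrm{i}y}$. The integer $d\ge3$ bounds all matrix dimensions, and
\[
L=\log d .
\]
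Constants $c,C>0$ may depend on a parameter $\kappa\ge1$ introduced below, and on nothing else.

Section~\ref{sec:pre} recalls the RIP and the tools we quote. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} gives examples. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{RIP and Recovery Condition}
Let $\cS$ and $\cK$ be nonempty families of signal supports and corruption supports. Define
\[
\delta(S,K)=\big\|[A_S,H_K]^*[A_S,H_K]-I\big\|,\qquad
\delta_{\cS,\cK}=\max_{S\in\cS,\,K\in\cK}\delta(S,K).
\]
Put $\delta_\cS=\max_S\|A_S^*A_S-I\|$ and $\chi=\max_{S,K}\|H_K^*A_S\|$. Then
\begin{equation}\label{split}
\max\{\delta_\cS,\chi\}\le\delta_{\cS,\cK}\le\delta_\cS+\chi .
\end{equation}
When the families consist of all sets of size at most $s$ and $k$, we write $\delta_{s,k}$ and $\delta_s$.

\begin{theorem}[{special case of \cite[Theorem 3.7]{adcock}}]\label{thm:rec}
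Suppose $\delta_{2s,2k}\le0.49$. For all $s$-sparse $x^\star$ and $k$-sparse $z^\star$ in \eqref{model}, every minimizer of $\|x\|_1+\sqrt{s/k}\,\|z\|_1$ subject to $\|y-Ax-Hz\|_2\le\varepsilon$ satisfies $\|x-x^\star\|_2+\|z-z^\star\|_2\le C\varepsilon$.
\end{theorem}
The cited result has $H=I$. The general case follows on multiplying \eqref{model} by $H^*$.

\subsection{Suprema of Chaos Processes}
We call a real random variable $\xi$ \emph{$\kappa$-subgaussian} if $\E\xi=0$, $\E\xi^2=1$ and $\E e^{u\xi}\le e^{\kappa^2u^2/2}$ for all real $u$. For a set $\mathcal V$ of matrices, let $\gamma$ be the infimum of $\sup_{V\in\mathcal V}\sum_{r\ge0}2^{r/2}\operatorname{dist}(V,\mathcal V_r)$. The infimum is over subsets with $|\mathcal V_0|=1$ and $|\mathcal V_r|\le2^{2^r}$, and distances are in the operator norm.

\begin{theorem}[{\cite[Theorem 3.1]{kmr}}]\label{thm:kmr}
Let $\xi$ have independent $\kappa$-subgaussian entries. Suppose $\|V\|_F\le1$ and $\|V\|\le\tau$ on $\mathcal V$. Then for $u>0$,
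\[
\Prob\Big\{\sup_{V\in\mathcal V}\big|\|V\xi\|_2^2-\|V\|_F^2\big|\ge C(\gamma^2+\gamma+\tau)+u\Big\}
\le2\exp\Big(-c\min\Big\{\frac{u^2}{\tau^2(1+\gamma)^2},\frac{u}{\tau^2}\Big\}\Big).
\]
\end{theorem}

\section{Main Results}\label{sec:main}
Both classes are treated with one inequality. Let $\xi_1,\dots,\xi_N$ be real random variables adapted to a filtration. Let $w_t\ge0$ be random weights such that
\begin{equation}\label{super}
\E\exp\Big(\sum_t c_t\xi_t-\frac12\sum_tw_tc_t^2\Big)\le1
\end{equation}
for every bounded real predictable sequence $(c_t)$. For independent $\kappa$-subgaussian variables one can take $w_t=\kappa^2$.

Fix $B\in\C^{N\times n}$ and $V\in\C^{N'\times m}$, and let $\pi_t\in\{1,\dots,N'\}$ be predictable. For each pair $(S,K)$ consider the matrices $Q_t=(V_{\pi_t,K})^*B_{t,S}$, which have rank at most one. Set
\begin{equation}\label{v}
v^2=\max_{S\in\cS,\,K\in\cK}\max\Big\{\Big\|\sum_tw_tQ_t^*Q_t\Big\|,\ \Big\|\sum_tw_tQ_tQ_t^*\Big\|\Big\}.
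\end{equation}

\begin{theorem}\label{thm:rank}
For arbitrary families $\cS,\cK$ and every $u>0$,
\[
\Prob\Big\{\max_{S\in\cS,\,K\in\cK}\Big\|\sum_t\xi_tQ_t\Big\|>CL^2u\ \text{ and }\ v\le u\Big\}\le d^{-10}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:rank}. For one pair $(S,K)$, the quantity $v$ is the parameter of the noncommutative Khintchine inequality. The theorem says that a maximum over exponentially many pairs costs only a logarithmic factor.

\subsection{Randomly Modulated Frames}
Let $A=UDB$, where $U\in\C^{m\times N}$, $B\in\C^{N\times n}$, and $D=\diag(\xi)$ has independent $\kappa$-subgaussian entries. We assume only that $\E A^*A=I$. This holds if $U$ has unit columns and $B^*B=I$. The unitary matrix $H$ is arbitrary. Define
\[
\tau^2=\max_{S\in\cS}\|\E A_SA_S^*\|,\qquad
\sigma^2=\max_{S\in\cS,\,K\in\cK}\|\E A_S^*H_KH_K^*A_S\| .
\]
Thus $\tau^2$ is the largest expected energy that the columns of one support send into one direction. The number $\sigma^2$ is the largest expected share of a signal's energy that falls on one corruption support.

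\begin{theorem}\label{thm:mod}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\sigma+\tau\le c\delta/L^2$, then $\delta_{\cS,\cK}\le\delta$ with probability at least $1-3d^{-10}$.
\item[(b)] Some fixed pair $(S,K)$ has $\E\,\delta(S,K)^2\ge\sigma^2$. If $\xi$ is Gaussian, some fixed pair has $\E\,\delta(S,K)^2\ge\tau^4/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{thm:rank} with $V=U^*H$ and $\pi_t=t$. Then $\sum_t\xi_tQ_t=H_K^*A_S$ and $v\le\kappa\max\{\sigma,\tau\}$. Hence $\chi\le CL^2(\sigma+\tau)$ with probability at least $1-d^{-10}$.

Next write $Ax=V_x\xi$ with $V_x=U\diag(Bx)$. Let $b(S)$ be the vector with entries $\|B_{t,S}\|_2$, so that $\tau=\max_S\|U\diag(b(S))\|$. The norm $\|U\diag(\cdot)\|$ is monotone in the moduli of the entries. So $\|V_x\|\le\tau$ and $\|V_x\|_F\le1$ whenever $\|x\|_2\le1$ and $x$ is supported in a member of $\cS$.

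By the same monotonicity, two such vectors in one cell of the $j$th partition of Lemma~\ref{lem:part} satisfy $\|V_x-V_{x'}\|\le2\epsilon_j\tau$. Choose $r_0$ with $2^{r_0}$ a large constant multiple of $L^2$. Take $\mathcal V_r=\{0\}$ for $r<r_0$, and let $\mathcal V_{r_0+j}$ contain one representative of each cell. This gives
\[
\gamma\le CL\tau\Big(1+\sum_j2^{j/2}\epsilon_j\Big)\le CL^2\tau .
\]
Theorem~\ref{thm:kmr} now gives $\delta_\cS\le CL^2\tau$ with probability at least $1-2d^{-10}$. We conclude by \eqref{split}.

(b) The first claim follows from $\delta(S,K)\ge\|H_K^*A_S\|$ and Jensen's inequality.

For the second, choose $S$ and a unit vector $y$ with $(\E A_SA_S^*)y=\tau^2y$. Write $A_S=\sum_t\xi_tu_t\beta_t^*$ and $r=A_S^*y$. The three Gaussian pairings give
\[
\E\|A_Sr\|_2^2=\tau^4+\tau^2+\sum_{t,t'}\overline{u_t^*y}\;(\beta_t^*\beta_{t'})^2\,\overline{u_t^*u_{t'}}\;u_{t'}^*y .
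\]
The last sum is nonnegative by the Schur product theorem. Since $\E\|r\|_2^2=\tau^2$ and $\E\|r\|_2^4\le3\tau^4$,
\[
\tau^4\le\E\,r^*(A_S^*A_S-I)r\le\sqrt3\,\tau^2\big(\E\|A_S^*A_S-I\|^2\big)^{1/2}.\qedhere
\]
\end{proof}

For Gaussian modulation, the two parts combine as follows. If each individual pair satisfies $(\E\,\delta(S,K)^2)^{1/2}\le c\delta^2/L^4$, then with high probability all pairs satisfy $\delta(S,K)\le\delta$ at once.

For a unit-norm tight frame, $H=I$ and ordinary sparsity, we have $\tau^2\le s\mu(B)^2N/m$ and $\sigma^2\le k\mu(U)^2$. This recovers the sample bounds of \cite[Theorem III.1]{zgls}, with $L$ in place of $\log s$ and $\log k$.

\subsection{Randomly Subsampled Orthonormal Systems}
Let $\Omega=\{\omega_1<\dots<\omega_m\}$ be a uniformly random $m$-subset of $\{1,\dots,n\}$. Put $p=m/n$ and $(R_\Omega f)_j=f(\omega_j)$. The sensing matrix is
\[
A=p^{-1/2}R_\Omega G,
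\]
where $G$ has $n$ rows and orthonormal columns. The matrices $G$ and $H$ are deterministic. The model with independent selectors in \cite{zgls} reduces to this one on conditioning on $|\Omega|$. In this subsection $d=n$, and we assume
\begin{equation}\label{ass}
\mu(G)\le\kappa/\sqrt n,\qquad \mu(H)\le\kappa/\sqrt m,\qquad CsL^4\le m\le n/2,\qquad 1\le k\le m .
\end{equation}

Theorem III.3 of \cite{zgls} asserts that $\delta_{s,k}$ is small under these coherence bounds, provided $m/n$ is small and $m$ exceeds $s+k$ by logarithmic factors. Take $G$ and $H$ to be Fourier bases, or both Hadamard bases. Then $A$ and $H$ share the column $m^{-1/2}(1,\dots,1)^{T}$ for every $\Omega$. So $\delta_{1,1}\ge1$, and the assertion fails. Its proof treats $H^*R_\Omega$ as independent of the selectors.

The problem goes well beyond one column. Let $f_\nu(t)=n^{-1/2}\ee(\nu t/n)$ for $-n/2<\nu\le n/2$. Let $\Pi_\ell$ be the orthogonal projection onto the tones with $|\nu|<\ell$, and define
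\[
\rho_s(\ell)=\max_{|S|\le s}\|\Pi_\ell G_S\| .
\]
Its square is the largest share of the energy of an $s$-sparse signal that lies below frequency $\ell$.

\begin{theorem}\label{thm:sub}
Assume \eqref{ass}, and let $1\le\ell\le m$.
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-4}$,
\[
\delta_{s,k}\le2\rho_s(\ell)+CL^3\,\frac{\sqrt{m(s+k)}}{\ell}.
\]
\item[(b)] If $H$ is the Fourier basis of $\C^m$, then
\[
(\E\,\delta_{s,k}^2)^{1/2}\ge\rho_s(\ell)-5\ell/k .
\]
In addition, there are a fixed $s$-sparse unit vector $x$ and a random $k$-sparse vector $z$ with
\[
(\E\|Ax-Hz\|_2^2)^{1/2}\le\sqrt{1-\rho_s(\ell)^2}+5\ell/k .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sub}. When the last bound is small, the pairs $(x,0)$ and $(0,z)$ give nearly the same data, so no decoder is stable.

Consider now a sequence of problems with $n\to\infty$ and $\kappa$ fixed. Call a sequence of integers \emph{nearly linear} if it eventually lies between $m/L^a$ and $m$ for some fixed $a$.

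\begin{cor}\label{cor:iff}
Suppose $\mu(G)\le\kappa/\sqrt n$, $m\le n/2$, and $sL^a/m\to0$ for every fixed $a$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\rho_s(\ell)\to0$ for some nearly linear $\ell$.
\item[(ii)] For some nearly linear $k$, we have $\E\,\delta_{s,k}^2\to0$ for every sequence of unitary $H$ with $\mu(H)\le\kappa/\sqrt m$.
\item[(iii)] For some nearly linear $k$, we have $\E\,\delta_{s,k}^2\to0$ when $H$ is the Fourier basis.
\end{enumerate}
\end{cor}
\begin{proof}
For (i)$\Rightarrow$(ii), use part (a) with $k=\lceil\ell^2/(mL^7)\rceil$. On the exceptional event use $\delta_{s,k}\le Cs$. Clearly (ii) implies (iii). For (iii)$\Rightarrow$(i), use part (b) with $\ell=\lceil k/L\rceil$.
\end{proof}

For smaller $k$, part (a) looks at frequencies up to about $\sqrt{m(s+k)}$, and part (b) at frequencies up to about $k$. Each of these cutoffs is the correct one for a natural system.

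\begin{theorem}\label{thm:laws}
Assume \eqref{ass}, and let $H$ be the Fourier basis. Consider two cases.
\begin{enumerate}
\item[(a)] The columns of $G$ are the tones $f_\nu$ with $|\nu|\ge\ell$, for an integer $1\le\ell\le cm$. Put $\Delta=\sqrt{m(s+k)}/\ell$.
\item[(b)] $G$ is unitary and circulant. Put $\Delta=\sqrt{(s+k)/m+sk/n}$.
\end{enumerate}
In both cases $\delta_{s,k}\le CL^3\Delta$ with probability at least $1-n^{-4}$, and $\E\,\delta_{s,k}^2\ge c\min\{1,\Delta^2\}$.
\end{theorem}
The proof is in Appendix~\ref{app:laws}. In case (a), making even $\delta_{1,1}$ small requires giving up at least of order $\sqrt m$ frequencies. Case (b) includes Golay pilots. If $s=k$ and $m$ is proportional to $n$, the admissible sparsity is $\sqrt n$ up to logarithms. No choice of flat pilot sequence improves this.

\subsection{Comparison with Related Literature}
\subsubsection{Modulated frames}
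The RIP bounds in \cite{kmr,zgsl,zgls,chun} are sufficient conditions, expressed through coherence or proved for particular ensembles. The same is true of the bounds on the largest coordinates of a random convolution in \cite{dm}. Rudelson's inequality \cite{rud} treats rank-one series on one subspace. Rudelson and Vershynin \cite{rv} treat all sparse supports when the entries are bounded. We know of no earlier bound over arbitrary support families in terms of the parameter \eqref{v} alone.

Our covering lemma starts from Maurey's empirical method, as used in \cite{rv}, and adds importance sampling and the standard median-of-means device. The approximants need not be admissible vectors. They serve only as labels, and we compare two admissible vectors that share a label.

\subsubsection{Subsampled systems}
The guarantees for structured matrices in \cite{li,nt} are nonuniform. The uniform result of \cite{adcock} concerns $H=I$. Precise Gaussian thresholds for fixed signals and corruptions appear in \cite{fm}, and \cite{chen} obtains sharp thresholds for structured matrices with random supports and signs. None of these controls all supports when the corruption basis is indexed by the rank of a sample within $\Omega$.

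The spectrum of a randomly sampled signal is a classical subject \cite{ss}. Our identity \eqref{ident} is a martingale decomposition of Gordin's type \cite{gordin}. It\^o calculus plays a similar role, for one frequency pair at a time, in the Fourier analysis of the Brownian graph \cite{fs}.

\section{Examples}\label{sec:ex}
\subsection{Modulated Frames}
For the random demodulator, $B$ is the Fourier basis and $U$ sums over $m$ consecutive windows of length $n/m$. Take $H=I$. Then $\tau^2=s/m$ and $\sigma^2\le\min\{1,sk/m\}$. A signal with $s$ consecutive tones and a burst of $k$ consecutive windows attain this bound up to a constant. So the joint RIP holds when $sk\lesssim m$ and only then, up to logarithms.

Now let $A$ have independent Gaussian entries with variances $v_{ij}$, where each column of variances sums to one. This is a modulated frame with $N=mn$. For $H=I$,
\[
\tau^2=\max_{i,\,S\in\cS}\sum_{j\in S}v_{ij},\qquad \sigma^2=\max_{j,\,K\in\cK}\sum_{i\in K}v_{ij}.
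\]
Theorem~\ref{thm:mod} therefore applies to every variance profile and every support model. It allows supports much larger than the number of nonzero entries in a column.

\subsection{Subsampled Systems}
The second ensemble simulated in \cite{zgls} pairs two Hadamard bases, so it has $\delta_{1,1}\ge1$. It can be repaired. Let $q\le m$ be a power of two, and delete the $q$ Walsh functions that are constant on consecutive blocks of length $n/q$. A unit vector in the range of $\Pi_\ell$ is within $2\pi\ell/q$ of its block averages, by the discrete Poincar\'e inequality. Hence $\rho_s(\ell)\le2\pi\ell/q$. Theorem~\ref{thm:sub}(a), with $\ell$ a small multiple of $\delta q$, gives $\delta_{s,k}\le\delta$ once $q\ge C\delta^{-2}L^3\sqrt{m(s+k)}$.

A second repair is to multiply the retained samples by independent signs. Condition on $\Omega$ and apply Theorem~\ref{thm:rank} with $B=A$ and $V=H$. Whenever $\delta_s\le1$, this gives $\chi\le CL^2\sqrt{(s+k)/m}$ with high probability, with no low-frequency term.

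\section{Conclusion}
The two classes obey different laws. Modulated frames are governed by two second moments. Subsampled systems are also limited by the low-frequency content of their sparse signals. We have not optimized the logarithms. For a general subsampled system with $k$ far below $m$, the exact order of the RIP constant remains open.

\appendices
\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
Put $\epsilon_j=4\cdot2^{-j/2}$ if $2^j\le d^2$, and $\epsilon_j=2^{-2^j/d}$ otherwise. Then
\begin{equation}\label{sum}
\sum_{j\ge0}2^{j/2}\epsilon_j\le CL .
\end{equation}

\begin{lemma}\label{lem:part}
Let $B$ have at most $d$ rows and columns, and put $b_t(S)=\|B_{t,S}\|_2$. Consider all pairs $(S,x)$ with $\|x\|_2\le1$ and $x$ supported in $S$. For each $j\ge0$ they can be partitioned into at most $\exp(C2^jL^2)$ cells, so that any two pairs in one cell satisfy
\begin{equation}\label{cell}
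|(Bx-Bx')_t|\le\epsilon_j\big(b_t(S)+b_t(S')\big)\qquad\text{for every }t.
\end{equation}
\end{lemma}
\begin{proof}
Let $h=2^j$. If $h>d^2$, group the pairs by $S$ and cut the unit ball into sets of diameter at most $\epsilon_j$. This needs at most $2^d(5/\epsilon_j)^{2d}\le e^{Ch}$ cells, and \eqref{cell} follows from the Cauchy--Schwarz inequality.

Let $h\le d^2$. Round the real and imaginary parts of $x$ toward zero, to multiples of $d^{-2}$. The result $x^\circ$ satisfies $\|x^\circ\|_2\le1$ and $\|x-x^\circ\|_2\le1/d\le h^{-1/2}$.

For each $i$ with $x_i^\circ\ne0$, let $Y=e_ix_i^\circ/|x_i^\circ|^2$ with probability $|x_i^\circ|^2$, where $e_i$ is the $i$th coordinate vector. Let $Y=0$ with the remaining probability. Then
\[
\E Y=x^\circ,\qquad \E|(BY)_t|^2\le b_t(S)^2 .
\]
The values of $Y$ lie in a set of size at most $d^C$ that does not depend on $(S,x)$.

Let $Y^1,\dots,Y^q$ be independent averages of $h$ copies of $Y$, with $q=\lceil CL\rceil$. Call an index $l$ \emph{good for $t$} if $|(BY^l-Bx^\circ)_t|\le3b_t(S)/\sqrt h$. By Chebyshev's inequality this has probability at least $8/9$. By Hoeffding's inequality and a union bound, there is a realization in which, for every $t$, more than half of the indices are good.

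Use one such realization as the label of $(S,x)$. There are at most $d^{Chq}\le\exp(ChL^2)$ labels. If two pairs have the same label, then for each $t$ some index is good for both. The triangle inequality, including the rounding errors, gives \eqref{cell}.
\end{proof}

Now consider the quadruples $\alpha=(S,x,K,z)$ with $S\in\cS$ and $K\in\cK$, where $x$ and $z$ have norm at most one and are supported in $S$ and $K$. Put
\[
c_t(\alpha)=(Bx)_t\overline{(Vz)_{\pi_t}},\qquad Z_\alpha=\sum_t\xi_tc_t(\alpha),\qquad \|c\|_w^2=\sum_tw_t|c_t|^2 .
\]
We must bound $\sup_\alpha|Z_\alpha|$. With $a_i(K)=\|V_{i,K}\|_2$, definition \eqref{v} says that
\begin{equation}\label{mixed}
\sum_tw_t\,a_{\pi_t}(K)^2|(Bx)_t|^2\le v^2,\qquad \sum_tw_t\,b_t(S)^2|(Vz)_{\pi_t}|^2\le v^2 .
\end{equation}
These bounds hold for every combination of admissible $x,z,S,K$. In particular $\|c(\alpha)\|_w\le v$.

Apply Lemma~\ref{lem:part} to $B$ and to $V$, and take the product partition. Choose an admissible representative in each cell that contains one, and let $\alpha_j$ represent the level-$j$ cell of $\alpha$. All these choices are deterministic. If $\alpha_j=(S',x',K',z')$, then
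\[
|c_t(\alpha)-c_t(\alpha_j)|\le\epsilon_j\big(b_t(S)+b_t(S')\big)|(Vz)_{\pi_t}|+\epsilon_j|(Bx')_t|\big(a_{\pi_t}(K)+a_{\pi_t}(K')\big).
\]
By \eqref{mixed}, $\|c(\alpha)-c(\alpha_j)\|_w\le4\epsilon_jv$. The same display shows that $Z_{\alpha_j}\to Z_\alpha$.

Apply \eqref{super} and Markov's inequality to real and imaginary parts. For bounded complex predictable $c$ and numbers $r,y>0$, this gives
\[
\Prob\Big\{\Big|\sum_t\xi_tc_t\Big|>yr,\ \|c\|_w\le r\Big\}\le4e^{-y^2/4}.
\]
There are at most $\exp(C2^jL^2)$ pairs $(\alpha_j,\alpha_{j+1})$. Take $y=C'2^{j/2}L$ with $C'$ large, and sum the failure probabilities. Outside an event of probability $d^{-10}$, the inequality $v\le u$ implies
\[
|Z_{\alpha_0}|\le CLu,\qquad |Z_{\alpha_{j+1}}-Z_{\alpha_j}|\le C2^{j/2}L(\epsilon_j+\epsilon_{j+1})u
\]
for all $\alpha$ and $j$. Summing over $j$ and using \eqref{sum} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}
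\subsection{Upper Bound}
Let $\lambda_1,\dots,\lambda_n$ be independent Bernoulli variables with mean $p$. Put $\Omega=\{t:\lambda_t=1\}$ and $N_t=\lambda_1+\dots+\lambda_t$. Conditionally on $N_n=m$, the set $\Omega$ is a uniform $m$-subset. This event has probability at least $1/(n+1)$, because $m$ is the mode. It therefore suffices to prove the bound on $\{N_n=m\}$ outside an event of probability $Cn^{-8}$. Note that \eqref{ass} forces $n$ to be large.

The variables $\xi_t=\lambda_t-p$ satisfy \eqref{super} with $w_t=\lambda_t+p$. Indeed, $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$, and $\xi_t^2+\E\xi_t^2\le w_t$. This is the self-normalization used in \cite{bt}.

\emph{Step 1. An exact identity.} Extend $f\in\C^n$ and $h\in\C^m$ periodically, and define
\[
Z(f,h)=\sum_{t=1}^n\lambda_tf(t)\overline{h(N_{t-1}+1)},\qquad
\cM(f,h)=\sum_{t=1}^n(\lambda_t-p)f(t)\overline{h(N_{t-1}+1)} .
\]
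On $\{N_n=m\}$ we have $Z(f,h)=\langle R_\Omega f,h\rangle$. Let
\[
(\Phi f)(t)=\sum_{u\ge1}p(1-p)^{u-1}f(t+u),\qquad (Jh)(j)=h(j+1).
\]
We claim that on $\{N_n=m\}$,
\begin{equation}\label{ident}
Z(f,h)=\cM(f-\Phi f,h)+Z(\Phi f,Jh).
\end{equation}
Put $P_t=\Phi f(t)\overline{h(N_t+1)}$, $\eta=\overline{h(N_{t-1}+1)}$ and $\eta'=\overline{h(N_{t-1}+2)}$. Since $\Phi f(t-1)=pf(t)+(1-p)\Phi f(t)$,
\[
P_t-P_{t-1}=\lambda_t\Phi f(t)\eta'+(\lambda_t-p)\big(f(t)-\Phi f(t)\big)\eta-\lambda_tf(t)\eta .
\]
Periodicity gives $P_n=P_0$, so summing over $t$ proves \eqref{ident}. Iterating it $T$ times, with $G_r=(I-\Phi)\Phi^rG$, gives
\begin{equation}\label{iter}
Z(Gx,Hz)=\sum_{r=0}^{T-1}\cM(G_rx,J^rHz)+Z(\Phi^TGx,J^THz).
\end{equation}
Here $\Phi^T$ and $J^T$ denote $T$th powers.

\emph{Step 2. Two bounds on $\Phi$.} For $r\ge1$, the operator $\Phi^r$ averages shifts with the weights $q_r(u)=\binom{u-1}{r-1}p^r(1-p)^{u-r}$. This law has mean $r/p$ and variance $r(1-p)/p^2$. On its support, $q_{r+1}(u)/q_r(u)-1=(pu-r)/(r(1-p))$. Hence $\|q_{r+1}-q_r\|_1\le\sqrt{2/r}$. It follows that for every $r\ge0$,
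\begin{equation}\label{Gr}
\|G_r\|\le\frac{2}{\sqrt{r+1}},\qquad \mu(G_r)\le\frac{2}{\sqrt{r+1}}\cdot\frac{\kappa}{\sqrt n}.
\end{equation}

Next, $\Phi f_\nu=\phi f_\nu$, where $a=\ee(\nu/n)$ and $\phi=pa/(1-(1-p)a)$. We have
\[
|\phi|^{-2}=1+(1-p)|1-a|^2/p^2\ge1+8\nu^2/m^2 .
\]
Since $\log(1+8y)\ge2y$ on $[0,1]$,
\begin{equation}\label{low}
\max_{|S|\le s}\|\Phi^TG_S\|\le\rho_s(\ell)+e^{-T\ell^2/m^2}.
\end{equation}

\emph{Step 3. Sampled energy.} Fix a nonzero matrix $E$ of the same size as $G$. Put $\mu=\mu(E)$, $\rho=\max_{|S|\le s}\|E_S\|$ and
\[
W=\max_{|S|\le s}\Big\|\sum_t\xi_t(E_{t,S})^*E_{t,S}\Big\|\le\rho^2 .
\]
In Theorem~\ref{thm:rank} take $B=V=E$, $\cK=\cS$ and $\pi_t=t$. Then $v^2\le s\mu^2(W+2p\rho^2)$. The quantity $W+2p\rho^2$ lies in $[2p\rho^2,2\rho^2]$. A union bound over its dyadic ranges shows that $W\le CL^2\sqrt{s\mu^2(W+2p\rho^2)}$ with probability at least $1-n^{-9}$. Consequently
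\begin{equation}\label{energy}
W\le CL^2\rho\sqrt{ps\mu^2}+CL^4s\mu^2,\qquad
\max_{|S|\le s}\|R_\Omega E_S\|^2\le2p\rho^2+CL^4s\mu^2 .
\end{equation}
For $E=G$, this and \eqref{ass} give $\delta_s\le CL^2\sqrt{s/m}\le1$.

\emph{Step 4. The martingale terms.} Suppose $\|E\|\le\theta$ and $\mu(E)\le\theta\kappa/\sqrt n$. In Theorem~\ref{thm:rank} take $B=E$, $V=J^rH$ and $\pi_t=N_{t-1}+1$ modulo $m$. This index is predictable.

By \eqref{energy} and \eqref{ass}, the first sum in \eqref{mixed} is at most $Cp\theta^2k/m$. To bound the second, exclude the event that $\lambda$ contains a run of $\lceil20L/p\rceil$ zeros, which has probability at most $n^{-19}$. Then, on $\{N_n=m\}$, the weights $w_t$ with any given value of $\pi_t$ sum to at most $CL$. So the second sum is at most $CL\theta^2s/n=CLp\theta^2s/m$. Thus, on $\{N_n=m\}$ and outside an event of probability $Cn^{-9}$,
\begin{equation}\label{mart}
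p^{-1/2}\sup_{x,z}|\cM(Ex,J^rHz)|\le CL^{5/2}\theta\sqrt{(s+k)/m}.
\end{equation}
The supremum is over unit vectors of sparsity $s$ and $k$.

\emph{Step 5. Summation.} If $\ell<\sqrt{mL}$, the claim follows from $\delta_{s,k}\le\delta_s+\sqrt{1+\delta_s}\le3$. Otherwise take $T=\lceil Lm^2/\ell^2\rceil\le n$. Bound the sum in \eqref{iter} by \eqref{Gr} and \eqref{mart}. Bound its last term by the Cauchy--Schwarz inequality, \eqref{energy} with $E=\Phi^TG$, and \eqref{low}. This gives
\[
\chi\le CL^{5/2}\sqrt{T(s+k)/m}+\sqrt2\big(\rho_s(\ell)+1/n\big)+CL^2\sqrt{s/m}.
\]
The total failure probability is at most $Cn^{-8}$. Since $\sqrt T\le2\sqrt L\,m/\ell$ and $\ell\le m$, part (a) follows from \eqref{split}.\qed

\subsection{Lower Bound}
Now $\Omega$ is a uniform $m$-subset, viewed on the cycle of length $n$. Let $K$ consist of the $k$ frequencies in $(-k/2,k/2]$. Let $u\in\C^n$ have its spectrum in $|\nu|\le\ell$, where $\ell\ge0$ is any real number. Put $h=p^{-1/2}R_\Omega u$.

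Let $\Gamma_t$ be the length of the gap between consecutive samples that contains the edge $(t,t+1)$. Then $\E\Gamma_t\le2(n+1)/(m+1)\le2/p$. Applying the Cauchy--Schwarz inequality in each gap gives
\[
\E\sum_{j\bmod m}|h_{j+1}-h_j|^2\le\frac1p\sum_t\E\Gamma_t\,|u(t+1)-u(t)|^2\le\frac{8\pi^2\ell^2}{m^2}\|u\|_2^2 .
\]
For $l\notin K$ we have $|\ee(l/m)-1|\ge2k/m$. Parseval's identity then gives
\begin{equation}\label{leak}
\big(\E\|h-H_KH_K^*h\|_2^2\big)^{1/2}\le5(\ell/k)\|u\|_2 .
\end{equation}

Choose an $s$-sparse unit vector $x$ for which $u=\Pi_\ell Gx$ has norm $\rho=\rho_s(\ell)$. Each point is sampled with probability $p$. Hence $\E\|Ax\|_2^2=1$, $\E\|h\|_2^2=\E\langle Ax,h\rangle=\rho^2$ and $\E\|Ax-h\|_2^2=1-\rho^2$. Splitting $h$ into $H_KH_K^*h$ and the remainder, we obtain
\[
\rho^2\le(\E\chi^2)^{1/2}\rho+5(\ell/k)\rho .
\]
This is the first claim of part (b). The second follows from the triangle inequality with $Hz=H_KH_K^*h$.\qed

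\section{Proof of Theorem~\ref{thm:laws}}\label{app:laws}
The correlation between a sampled tone and an interfering tone is
\[
Y_{l,\nu}=\frac1m\sum_{j=1}^m\ee(\nu\omega_j/n-lj/m).
\]

\subsection{Fourier Sampling}
The upper bound is Theorem~\ref{thm:sub}(a), since $\rho_s(\ell)=0$.

For the lower bound, put $\nu=2\ell$ and $q=\lceil C_0\ell^2/m\rceil$, where $C_0$ is a large constant. We have $q\le\ell$ if the constant $c$ in the theorem is small. We show that
\begin{equation}\label{line}
\E\sum_{|u|<q}|Y_{\nu+u,\nu}|^2\ge\frac12,\qquad \E\sum_{|u|<q}|Y_{\nu,\nu+u}|^2\ge\frac12 .
\end{equation}
All these numbers are entries of $H^*A$. Keeping the $k$ largest terms of the first sum, or the $s$ largest of the second, gives $\E\chi^2\ge c\min\{1,(s+k)/q\}$. This implies the stated bound.

Put $D_j=\omega_j/n-j/m$ and $b_j=\ee(\nu D_j)$. Each sum in \eqref{line} has the form $\sum_{|u|<q}|m^{-1}\sum_jb_j\ee(uy_j)|^2$, with $y_j=-j/m$ in the first case and $y_j=\omega_j/n$ in the second. Let $F(y)=\sum_{|u|<q}(1-|u|/q)\ee(uy)$ be the Fej\'er kernel. Since $m^{-2}\sum_{j,j'}F(y_j-y_{j'})\ge1$, each sum is at least
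\begin{equation}\label{fej}
\frac1{m^2}\sum_{j,j'}F(y_j-y_{j'})\operatorname{Re}(b_j\bar b_{j'})
\ge1-\frac1{2m^2}\sum_{j\ne j'}F(y_j-y_{j'})|b_j-b_{j'}|^2 .
\end{equation}

Choose $j\ne j'$ uniformly at random, and let $y\in(-\frac12,\frac12]$ represent $y_j-y_{j'}$ modulo one. In both cases $y$ is uniform on the nonzero points of an equally spaced grid. We claim that
\begin{equation}\label{jit}
\E\big[|D_j-D_{j'}|^2\,\big|\,y\big]\le C\big(|y|/m+1/m^2\big).
\end{equation}
To see this, let $r$ and $w$ be the forward cyclic distances from $j$ to $j'$ and from $\omega_j$ to $\omega_{j'}$. Then $D_{j'}-D_j=w/n-r/m$.
\begin{itemize}
\item In the first case we condition on $r$. The gaps, read from $\omega_j$, form a uniform composition of $n$ into $m$ positive parts. They are exchangeable with a fixed sum, hence negatively correlated. Each has mean $n/m$ and variance at most $Cn^2/m^2$. So $w$ has mean $rn/m$ and variance at most $C\min\{r,m-r\}n^2/m^2$.
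\item In the second case we condition on $w$. Then $r-1$ counts how many of $m-2$ uniformly chosen points, among $n-2$ positions, fall in a given set of size $w-1$. So the mean of $r$ is within $4$ of $mw/n$, and its variance is at most $Cm|y|$.
\end{itemize}
This proves \eqref{jit}. Using also $|b_j-b_{j'}|\le2$ and $\min\{1,a\}\le\sqrt a$, we get
\[
\E\big[|b_j-b_{j'}|^2\,\big|\,y\big]\le C\nu\sqrt{|y|/m}+C\nu^2/m^2 .
\]
We have $0\le F(y)\le\min\{q,q^{-1}y^{-2}\}$ and $F(y)|y|^{1/2}\le\min\{q^{1/2},q^{-1}|y|^{-3/2}\}$. Comparing sums with integrals gives $\E F(y)\le C$ and $\E F(y)|y|^{1/2}\le Cq^{-1/2}$. The expectation of the subtracted term in \eqref{fej} is therefore at most $C\nu/\sqrt{mq}+C\nu^2/m^2$. This is at most $1/2$ when $C_0$ is large and $c$ is small, which proves \eqref{line}.\qed

\subsection{Convolution}
\emph{Upper bound.} We use the independent selectors of Appendix~\ref{app:sub} and work on $\{N_n=m\}$. Write $H^*A=X^0+X^1$, where $X^0_{lj}=p^{-1/2}\cM(Ge_j,He_l)$. The $k\times s$ submatrices of $X^0$ are controlled by \eqref{mart} with $E=G$, and $\delta_s$ is controlled by Step~3. It remains to prove
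\begin{equation}\label{entry}
\max_{l,j}|X^1_{lj}|\le CL^2/\sqrt n ,
\end{equation}
because then every $k\times s$ submatrix of $X^1$ has norm at most $CL^2\sqrt{sk/n}$.

Fix $l$ and $j$. Put $h=He_l$, $\zeta=\ee(-l/m)$ and $\psi=1-p+p\zeta$. Since $G$ is unitary and circulant, $(Ge_j)(t)=n^{-1}\sum_a g_aa^t$, where $a$ runs over the $n$th roots of unity and $|g_a|=1$.

Let $Z_a$ and $\cM_a$ be the values of $Z(\cdot,h)$ and $\cM(\cdot,h)$ at the function $t\mapsto a^t$. Identity \eqref{ident} reads $(1-\phi\zeta)Z_a=(1-\phi)\cM_a$. Equivalently, $(1-\psi a)Z_a=(1-a)\cM_a$. So whenever $\psi a\ne1$,
\[
Z_a-\cM_a=\vartheta(a)\cM_a,\qquad \vartheta(a)=\frac{a(\psi-1)}{1-\psi a}.
\]

Call $a$ \emph{exceptional} if its angular distance from the direction of $\bar\psi$ is less than $2\pi/n$. If $\psi=0$, any direction may be used. There are at most two exceptional roots. Since $|Z_a-\cM_a|\le pn/\sqrt m=\sqrt m$ always, together they contribute at most $2/\sqrt n$ to $X^1_{lj}$.

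If $\zeta=1$, then $\vartheta$ vanishes on the other roots. Otherwise
\[
|\vartheta(a)|^2=\frac{p}{1-p}\cdot\frac{1-|\psi|^2}{|1-\psi a|^2}.
\]
The last factor is a Poisson kernel. It has mean one on the circle and does not increase away from its peak. Compare its value at each nonexceptional root with its average over the adjacent arc of length $2\pi/n$ on the side of the peak. These arcs are disjoint. Writing $\sum'$ for sums over nonexceptional roots, we get $\sum'|\vartheta(a)|^2\le2m$.

Also, $|1-\psi a|$ is at least $1/\pi$ times the angular distance from $a$ to the peak, and $|\psi-1|\le2p$. Hence $\sum'|\vartheta(a)|\le CmL$.

The nonexceptional roots contribute $p^{-1/2}\cM(f,h)$, where $f(t)=n^{-1}\sum' g_a\vartheta(a)a^t$ is deterministic. The two bounds above give $\|f\|_2^2\le2p$ and $\|f\|_\infty\le CpL$. Thus $\cM(f,h)$ is a martingale sum with increments at most $CpL/\sqrt m$ and predictable variance at most $2p^2/m$.

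Freedman's inequality \cite{freedman} states that a real martingale with increments at most $b$ and predictable variance at most $v^2$ exceeds $C(v\sqrt u+bu)$ with probability at most $e^{-u}$. It gives $|\cM(f,h)|\le CpL^2/\sqrt m$ outside an event of probability $n^{-10}$. Since $\sqrt{p/m}=n^{-1/2}$, a union bound over $(l,j)$ proves \eqref{entry}. We then condition on $N_n=m$ as before.

\emph{Lower bound.} Put $X=H^*A$, so that $XX^*=(n/m)I$. Each row of $X$ has squared norm $n/m$, and some column has squared norm at least one. Keeping the largest entries of a row or of that column gives $\chi^2\ge\max\{s,k\}/m$.

Let $x^{(u)}$ equal $s^{-1/2}$ on the cyclic interval $u+1,\dots,u+s$ and vanish elsewhere. Let $K$ be as in \eqref{leak}. Averaging over $u$ removes the cross terms between frequencies:
\[
\chi^2\ge\frac1n\sum_u\|H_K^*Ax^{(u)}\|_2^2=\sum_\nu|\langle x^{(0)},f_\nu\rangle|^2\sum_{l\in K}|Y_{l,\nu}|^2 .
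\]
For $|\nu|\le n/(2s)$, the first factor is at least $4s/(\pi^2n)$. For $|\nu|\le k/10$, inequality \eqref{leak} applied to $f_\nu$ shows that the second factor has expectation at least $3/4$. Hence $\E\chi^2\ge c\min\{1,sk/n\}$, which completes the proof.\qed

\end{document}
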